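# Robust Facts about a Random Sample Are Differentially Private

Claude

*Autonomous unpublished manuscript*

## Abstract

The TrieHH algorithm of Zhu et al. samples users and keeps a prefix if at least $\theta$ of them hold it. This is differentially private with no added noise. The same test can be stated without counting: keep a fact if it stays true whichever $\theta-1$ sampled users are deleted. We ask whether this rule is private for other facts, such as "the contact graph has a triangle" or "no linear classifier fits the data". If a fact can always be witnessed by $w$ users, a threshold of $O(w^3\log(1/\delta))$ suffices, whatever the population and the data domain. For the fact that none of $K$ hypotheses fits a sample of expected size $m$, the worst-case threshold is $\min\{\log K,\sqrt m\}$ up to powers of $\log(1/\delta)$. The $\sqrt m$ bound covers every monotone fact. The bounds in $w$ and $K$ extend to the fixed-size batches of TrieHH when the batch is large enough. The proofs rest on an anti-concentration inequality for the covering number of a random induced hypergraph.

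## 1 Introduction

A federated system usually contacts only a random subset of its users, and this randomness can provide privacy. Zhu, Kairouz, McMahan, Sun and Li [1] showed this for heavy hitters. Their algorithm, TrieHH, extends a prefix when at least $\theta$ sampled users vote for it. Its output is differentially private (DP), and everything it reports is true of the data.

Many things that an analyst wants to know are not counts. A group may contain several different diagnoses, some users may form a triangle of contacts, or a model class may fail to fit the data. Such a fact is established by several users together. Thresholding the number of ways to establish it is not private, since one well-connected user can create any number of triangles.

There is another way to read the test in TrieHH. It accepts the fact "some user holds this prefix" exactly when the fact survives the deletion of any $\theta-1$ sampled users. This rule makes sense for every fact that stays true when users are added. **Is it private for facts other than counts, and at what threshold?**

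**Contributions.** Let each user be sampled with probability $p\le 1/2$, let $m$ be the expected sample size, and put $t=\ln(e/\delta)$. We prove that the rule is $(p,p\delta)$-DP at the thresholds below, and we give facts for which smaller thresholds fail.

| Class of facts | Sufficient threshold | Necessary in the worst case |
|---|---|---|
| Witnessed by at most $w$ users | $1+32w^3t$ | $\Omega(\sqrt w)$ and $\Omega(t)$ |
| None of $K$ hypotheses fits | $O(t^4(\ln K+t))$ | $\Omega(\ln K)$ |
| All monotone facts | $1+16\sqrt{t(m+t)}$ | $\Omega(\sqrt m)$ |

The lower bounds are for small $\delta$ and, in the first two rows, large enough populations. Thus every fact with witnesses of constant size needs the same order of threshold as a count. For a hypothesis class of VC dimension $d$, comparing the minimum number of training errors with a threshold of order $d\cdot\mathrm{polylog}(n/\delta)$ is private, and the linear dependence on $d$ is necessary. We do not determine the exact exponent of $w$.

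**Related work.** Privacy from sampling and suppression was studied by Chaudhuri and Mishra [2] and by Li, Qardaji and Su [3]. Zhu et al. [1] treated tries and fixed-size batches, and Bharadwaj and Cormode [4] gave compact bounds for releasing the surviving counts. These are the closest results, and they concern counts, the case $w=1$. Crowd-blending privacy [5] also yields DP after sampling. It requires each user to be ignorable or interchangeable with many others, which we do not assume. Statistical privacy [6] avoids noise by assuming a distribution on the data, whereas our populations are arbitrary.

Distance to a change of answer is a standard tool in DP [7, 8], and deletions and subsamples have been used to estimate monotone statistics privately [9, 10]. These mechanisms draw further randomness. With added noise, a threshold logarithmic in $1/\delta$ works for every fact. Our results measure how far sampling alone goes.

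Technically, we need anti-concentration. Absolute bounds are known for boundaries of polytopes [11, 12] and for polynomials such as edge counts [13]. An absolute bound gives a $\delta$ that is only polynomially small in $\theta$, so we bound a point probability relative to each of its tails. Our argument draws on Chatterjee's principle that very small fluctuations force an unstable optimizer [14], and on the study of multiple near-optima in [15]. Revealing coordinates at random times comes from proofs of isoperimetric inequalities on the cube [16, 17]. The $\sqrt m$ upper bound can also be derived from the Margulis–Russo formula [18]. Our lower bound adapts Talagrand's random formula [19].

## 2 Preliminaries

**Model and notation.** A population $\mathcal D$ has at most $n$ users. A *fact* is a predicate $\varphi$ on sets of users that depends only on the data of those users, including any links among them. We require that $\varphi(\emptyset)=0$ and that $\varphi$ is monotone under inclusion.

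A *witness* is a minimal set on which $\varphi$ holds. The fact has *width* at most $w$ if all witnesses have at most $w$ users. A *cover* of a set $X$ is a subset $C\subseteq X$ with $\varphi(X\setminus C)=0$. Equivalently, $C$ meets every witness in $X$. The *support* $r(X)$ is the size of a smallest cover. For every user $v$,
$$r(X)\le r(X+v)\le r(X)+1. \tag{1}$$
If $v$ belongs to a smallest cover of $X$, then $r(X-v)=r(X)-1$.

A *blocker* is an inclusion-minimal cover of the whole population. The fact fails on a set exactly when that set avoids some blocker, so
$$r(X)=\min_{H\text{ a blocker}}|X\cap H|. \tag{2}$$
We say that a fact has at most $K$ blockers if this holds for every population of at most $n$ users. For the fact "none of $K$ hypotheses fits", each blocker is the set of users on which some hypothesis errs.

*Table 1: Examples. The last two bounds follow from Carathéodory's theorem and Sauer's lemma.*

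| Fact | Support | Complexity |
|---|---|---|
| Some user holds a given prefix | Number of holders | $w=1$ |
| There are $\ell$ distinct values | Users outside the $\ell-1$ most common values | $w=\ell$ |
| The contact graph contains a given $h$-vertex graph | Deletions needed to destroy all copies | $w=h$ |
| $y\in\mathbb R^d$ is in the convex hull of the records | Tukey depth of $y$ | $w\le d+1$ |
| No classifier in a class of VC dimension $d$ fits | Minimum number of errors | $K\le(n+1)^d$ |

**Differential privacy.** An algorithm $\mathcal M$ is $(\varepsilon,\delta')$-DP if
$$P(\mathcal M(\mathcal D)\in S)\le e^\varepsilon P(\mathcal M(\mathcal D')\in S)+\delta'$$
for all events $S$ and all adjacent $\mathcal D,\mathcal D'$. Adjacent populations differ in the data of one user, including all of that user's links. Outside Section 5, they may also differ by adding or removing one user. Throughout,
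$$0<p\le\tfrac12,\qquad m=pn,\qquad 0<\alpha\le1,\qquad 0<\delta<1,\qquad t=\ln(e/\delta).$$
Our guarantees have the form $(\alpha p,p\delta)$, the order obtained by running an $(\alpha,\delta)$-DP algorithm on the sample.

**Paper organization.** Section 3 treats facts of small width. Section 4 treats general facts and gives the main lower bound. Section 5 turns to fixed-size batches, and Section 6 lists open questions. Full proofs are in the supplementary material.

## 3 Facts with Small Witnesses

Consider the fact "two users are in contact", with $\theta=3$ and six sampled users. If they form a star, there are five witnesses. Deleting the center destroys all five, so the support is 1 and the fact is withheld. If they form three disjoint pairs, the support is 3 and the fact is reported.

> **Algorithm 1: $\mathcal M(\mathcal D,\varphi,\theta,p)$**
>
> 1. Form $X$ by including each user independently with probability $p$ (Poisson sampling).
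> 2. Return 1 if $r(X)\ge\theta$, and 0 otherwise.

**Privacy guarantees.** The following threshold depends neither on the number of users nor on the type of their data.

**Theorem 1.** *If $\varphi$ has width at most $w$ and $\theta-1\ge 32w^3t/\alpha^2$, then Algorithm 1 is $(\alpha p,p\delta)$-DP.*

*Proof sketch.* One user matters only when the support of the other sampled users is exactly $\theta-1$. We reveal the sample in random order and track the conditional probability of reaching that level. A user who is likely to be in the smallest cover moves this probability when revealed, and entropy limits the total squared movement. A sample with large support has many disjoint witnesses, each of which meets every cover. So part of the cover can be guessed before the sample is fully revealed. Comparing these two estimates shows that the level $\theta-1$ is unlikely relative to its tails. ∎

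The proof also gives a purely combinatorial statement.

**Corollary 1.** *Take a finite hypergraph whose edges have between 1 and $w$ vertices, and keep each vertex independently with probability $p\le1/2$. For every $k\ge1$, the induced hypergraph has covering number exactly $k$ with probability at most $\sqrt{8w^3/k}$.*

As with counts, many tests can share one sample if they concern disjoint groups.

**Corollary 2.** *Partition the users by a fixed function of their own records, and give each group a fact of width at most $w$. At the threshold of Theorem 1, releasing all groups whose sampled members have support at least $\theta$ is $(\alpha p,p\delta)$-DP under addition or removal of a user. Growing a trie for $L$ rounds, with fresh samples and such a test at each node, is $(L\alpha p,Lp\delta)$-DP under the same adjacency.*

For fixed $w$ and small $\delta$, the order of the threshold is optimal even for counts.

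**Proposition 1.** *Let $\alpha\le1/2$. If Algorithm 1 for the fact "some user holds a given prefix" is $(\alpha p,p\delta)$-DP for populations of every size, then $\theta\ge(\ln(\alpha^2/\delta)-6)/(65\alpha^2)$.*

**Utility guarantees.** There are no false reports, and facts with large support in the population are found.

**Proposition 2.** *Algorithm 1 returns 1 only if $r(\mathcal D)\ge\theta$. It returns 0 with probability at most $e^{-\theta/4}$ if the width is at most $w$ and $r(\mathcal D)\ge2w\theta/p^w$. It returns 0 with probability at most $Ke^{-\theta/4}$ if there are at most $K$ blockers and $r(\mathcal D)\ge2\theta/p$.*

**Remarks.** The guarantee concerns the released bit. The party that evaluates the test sees the sampled data, and the sample must stay secret. Computing the support is NP-hard in general, since it includes vertex cover. Branching on the members of a witness decides the test with $O(\theta w^\theta)$ searches for a witness.

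## 4 Facts with Large Witnesses

Without a bound on the width, we can use the number of blockers or the sample size.

**Theorem 2.** *There is an absolute constant $A_0$ such that Algorithm 1 is $(\alpha p,p\delta)$-DP in each of these cases:*

*(a) $\varphi$ has at most $K$ blockers and $\theta-1\ge A_0t^4(\ln K+t)/\alpha^2$;*

*(b) $\varphi$ is arbitrary and $\theta-1\ge16\sqrt{t(m+t)}/\alpha$.*

Some dependence on the fact is unavoidable. The support of a random sample can be almost constant, in which case one user decides the output.

**Theorem 3.** *For every $\zeta\in(0,1)$ there is a constant $A$ with the following property. For every $\theta\ge1$ and $p\le1/2$, there are a fact and populations $\mathcal D'$ and $\mathcal D=\mathcal D'+u$, with $p|\mathcal D|\le A\theta^2$, such that*
$$P(\mathcal M(\mathcal D')=1)\le\zeta,\qquad P(\mathcal M(\mathcal D)=1)-P(\mathcal M(\mathcal D')=1)\ge(1-\zeta)p.$$
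*The fact can be chosen to say that none of $K\le e^{A\theta}$ hypotheses fits. Alternatively, it can be chosen to have width at most $A\theta^2$. The populations can be padded to any larger size.*

Any $(\varepsilon,\delta')$ guarantee for this fact has $\delta'\ge(1-\zeta)p-(e^\varepsilon-1)\zeta$. Taking $\zeta=1/10$ rules out $(p,p/2)$-DP. Hence, for $\delta\le1/2$, the worst-case threshold for $(p,p\delta)$-DP is $\min\{\ln K,\sqrt m\}$ up to a factor $O(t^5)$. A class of $K$ hypotheses has VC dimension at most $\log_2K$, so the threshold must also grow linearly with the VC dimension.

## 5 Batches of Fixed Size

TrieHH samples exactly $m$ of $n$ users. For this sampling scheme, Theorem 2(b) is false at every threshold $\theta\le m$, as an example adapted from [4] shows. Let all users hold the same word, and take the fact that at least $m-\theta+1$ users hold it. The output is always 1. After one user's word is changed, the output is 0 with probability $p$.

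The other two upper bounds do survive.

**Theorem 4.** *Let Algorithm 1 sample a uniformly random set of $m\le n/2$ out of $n$ users, and put $p=m/n$. There is an absolute constant $A_1$ such that it is $(\alpha p,p\delta)$-DP in each of these cases:*

*(i) the width is at most $w$, $\ \theta-1\ge A_1w^3t/\alpha^2$, and $m\ge A_1w^2\theta^2t\ln^2(em)$;*

*(ii) there are at most $K$ blockers, $\ \theta-1\ge A_1t^4(\ln K+t)/\alpha^2$, and $m\ge A_1\theta^2t\ln^2(em)$.*

*Proof sketch.* With high probability, the batch contains a Poisson sample that is only $O(\sqrt{mt})$ users smaller. While the support is below $\theta$, each further user is unlikely to raise it. The Poisson estimates therefore carry over to the batch. ∎

## 6 Conclusion and Open Questions

Sampling and thresholding is private for a large class of facts beyond counts, and the threshold it needs is controlled by the complexity of the fact. We leave three questions. (a) The best exponent of $w$ lies between $1/2$ and $3$. What is it? (b) Can the constants in Theorems 2(a) and 4, which our proofs leave very large, be made practical? (c) Which overlapping families of facts can share one sample? Some restriction is needed, since two counts that differ in only one user's vote can reveal that user.

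# Supplementary Material

We repeatedly use the Chernoff bound $P(U\le\mu/2)\le e^{-\mu/8}$ for a sum $U$ of independent indicators with mean $\mu$. It also holds for hypergeometric $U$ [21].

## A Proof of Theorem 1 and Theorem 2

For an integer random variable $U$ and a level $k$, write
$$\pi=P(U=k),\qquad a=\min\{P(U\ge k),\,P(U\le k)\}.$$
Call $U$ *$(\alpha,\delta)$-flat at $k$* if $\pi\le\max\{\delta,\alpha a/2\}$. Lemma 1 reduces privacy to flatness. Lemma 2 reduces flatness to guessing part of a smallest cover.

**Lemma 1.** *Let $\mathcal D,\mathcal D'$ differ in user $u$. Let $Y$ be a Poisson sample of the other users or, for fixed-size batches, a uniformly random set of $m-1$ of them. If $r(Y)$ is $(\alpha,\delta)$-flat at $\theta-1$, then the $(\alpha p,p\delta)$-DP inequality holds for this pair in both directions.*

*Proof.* Generate both samples from $Y$. With probability $p$, independently of $Y$, add $u$ if $u$ is present. Otherwise add nobody under Poisson sampling, and add a uniformly random remaining user other than $u$ under fixed-size sampling.

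By (1), the outputs can differ only if $u$ is selected and $r(Y)=\theta-1$. So the two probabilities of each output differ by at most $p\pi$. This proves the claim if $\pi\le\delta$.

Again by (1), each output has probability at least $a-\pi$ under either population. If $\pi\le\alpha a/2$, then $\pi\le\alpha(a-\pi)$. The two probabilities are then within a factor $1+\alpha p\le e^{\alpha p}$. ∎

For the rest of this section, $X$ is a Poisson sample of a population $V$ of at most $n$ users, $k\ge1$, and $\pi,a$ refer to $U=r(X)$. Fix a smallest cover $C(X)$ for every $X$. For $s\in(0,1)$, let $R$ contain each user of $V$ independently with probability $s$, independently of $X$.

**Lemma 2.** *Assume $\pi>0$. Suppose that for each $s$ a rule maps the set $X\cap R$ to a subset $Z\subseteq X\cap R$ of size at most $z$, and that*
$$E\big[\,|C(X)\cap Z|\ \big|\ r(X)=k\,\big]\ge h(s)\ge0.$$
*Put $I=\int_0^1\frac{h(s)^2}{zs}\,ds$. If $I>0$, then $\pi\le2a\sqrt{\ln(e/a)/I}$.*

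*Proof.* Let $T$ be whichever of $\{r\ge k\}$ and $\{r\le k\}$ has probability $a$. Let $f$ be the indicator of $\{r\ge k\}$ in the first case and of $\{r<k\}$ in the second. Put $\psi(x)=x\ln x$ and $\mathrm{Ent}(f)=E\psi(f)-\psi(Ef)$. Since $Ef\le a$ and $x\ln(e/x)$ increases on $[0,1]$,
$$\mathrm{Ent}(f)\le a\ln(e/a). \tag{3}$$

For a fixed set $Q\subseteq V$, define
$$g_v(Q)=P\big(r(X)=k,\ v\in C(X)\mid X\cap Q\big),\qquad a(Q)=P(T\mid X\cap Q).$$
We have $g_v(Q)\le a(Q)$, and we read $0/0$ as 0.

Reveal the users' membership in $X$ in some order. Consider the step that reveals $v$, and let $S$ be the set of earlier users. Let $f^1$ and $f^0$ be the conditional means of $f$ given $X\cap S$ and given $v\in X$ or $v\notin X$, respectively. By telescoping, $\mathrm{Ent}(f)$ is the sum over all steps of
$$E\big[p\psi(f^1)+(1-p)\psi(f^0)-\psi(pf^1+(1-p)f^0)\big].$$
Since $\psi''(x)=1/x$ and $p\le1/2$, this term is at least
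$$\frac p4\,E\,\frac{(f^1-f^0)^2}{\max\{f^0,f^1\}}. \tag{4}$$

We bound the numerator and denominator on the event $v\in X$. Deleting a member of $C(X)$ lowers the support, so
$$|f^1-f^0|=P\big(r(X+v)\ge k>r(X-v)\mid X\cap S\big)\ge g_v(S+v).$$
If $T=\{r\ge k\}$, the denominator is $f^1=a(S+v)$. If $T=\{r\le k\}$, the denominator is $f^0$. This is at most $a(S+v)$, because $r(X-v)<k$ implies $r(X+v)\le k$. Thus (4) is at least
$$\frac14\,E\Big[\mathbf 1\{v\in X\}\,\frac{g_v(S+v)^2}{a(S+v)}\Big].$$

Now order the users by independent uniform times in $[0,1]$. Given that $v$ has time $s$, the set $S+v$ has the law of $R$ conditioned on $v\in R$. That event has probability $s$, so averaging over the order gives
$$\mathrm{Ent}(f)\ge\frac14\int_0^1E\Big[\sum_{v\in X\cap R}\frac{g_v(R)^2}{a(R)}\Big]\frac{ds}{s}. \tag{5}$$

The set $Z$ is determined by $X\cap R$. Therefore
$$\pi h(s)\le E\big[\mathbf 1\{r(X)=k\}\,|C(X)\cap Z|\big]=E\sum_{v\in Z}g_v(R).$$
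By Cauchy–Schwarz and $E[|Z|\,a(R)]\le za$,
$$\pi^2h(s)^2\le za\;E\sum_{v\in X\cap R}\frac{g_v(R)^2}{a(R)}.$$
Substituting in (5) gives $\mathrm{Ent}(f)\ge\pi^2I/(4a)$. Comparing with (3) proves the lemma. ∎

To prove flatness we may assume $\pi>\delta$. Then $a>\delta$, so $\ln(e/a)\le t$, and it is enough to find rules with
$$I\ge16t/\alpha^2. \tag{6}$$
We do this for every $k$ that satisfies the bound imposed on $\theta-1$. Lemma 1 then gives the theorems.

### A.1 Proof of Theorem 1

Let $\nu=\lceil k/w\rceil$. The union of a maximal family of disjoint witnesses is a cover. So every $X$ with $r(X)=k$ contains $\nu$ disjoint witnesses.

Choose a largest family of at most $\nu$ disjoint witnesses in $X\cap R$, and let $Z$ be its union. Then $|Z|\le w\nu$, and $C(X)$ meets each member of the family. Given $X$ with $r(X)=k$, each of its $\nu$ disjoint witnesses lies in $R$ with probability at least $s^w$. We may therefore take $z=w\nu$ and $h(s)=\nu s^w$. This gives
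$$I=\frac\nu w\int_0^1s^{2w-1}\,ds=\frac{\nu}{2w^2}\ge\frac{k}{2w^3}, \tag{7}$$
and (6) holds when $k\ge32w^3t/\alpha^2$. ∎

### A.2 Proof of Theorem 2(a)

Put $\Lambda=\ln K+2t\ge2$. By taking $A_0$ large, we can make $k/(t^4\Lambda)$ exceed any given constant. Choose a blocker $H^*=H^*(X)$ attaining (2), and take $C(X)=X\cap H^*$.

**Step 1: the optimal blocker has about $k/p$ users.** For a fixed blocker $H$ with $\lambda=p|H|$, the Chernoff bounds give
$$P(|X\cap H|=k)\le\exp\Big(-\frac{(\lambda-k)^2}{2\max\{\lambda,k\}}\Big).$$
Since $k\ge16\Lambda$, this is at most $e^{-\Lambda}$ when $|\lambda-k|>2\sqrt{k\Lambda}$. A union bound over the blockers gives $Ke^{-\Lambda}=e^{-2t}\le\delta/2$. As $\pi>\delta$, conditionally on $r(X)=k$ we have, with probability at least $1/2$,
$$|\lambda^*-k|\le2\sqrt{k\Lambda}\le k/2,\qquad\text{where }\lambda^*=p|H^*|. \tag{8}$$

**Step 2: the optimal blocker can often be recognized early.** Fix $\eta=1-s\in[1/(2\Lambda),1/\Lambda]$. Put $\sigma=\sqrt{\eta k}$, $X_0=X\cap R$ and $X_1=X\setminus R$. Given only the set $X_0$, the set $X_1$ is a Poisson sample of $V\setminus X_0$ with rate
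$$p'=\frac{p\eta}{1-p+p\eta}\le2p\eta\le\frac12.$$
Call a blocker $H$ *low* if $p|H|\le2k$ and
$$|X_0\cap H|+p'|H\setminus X_0|\le k-5\sigma. \tag{9}$$
The left side is the conditional mean of $|X\cap H|$ given $X_0$. Being low depends only on $X_0$.

Fix $X$ with $r(X)=k$ that satisfies (8). Then $Y=|X_1\cap H^*|$ has law $\mathrm{Bin}(k,\eta)$. We have $|X_0\cap H^*|=k-Y$ and $|H^*\setminus X_0|=\lambda^*/p-k+Y$. So for $H^*$, the left side of (9) equals
$$k-(1-p')(Y-\eta k)+\frac{p'}{p}(\lambda^*-k).$$
The last term is at most $4\eta\sqrt{k\Lambda}\le4\sigma$. Hence $H^*$ is low whenever $Y\ge\eta k+18\sigma$.

The variance of $Y$ is at least $\sigma^2/2\ge k/(4\Lambda)$. For large $A_0$, the Berry–Esseen theorem shows that $Y\ge\eta k+18\sigma$ has probability at least $2c_0$, for an absolute constant $c_0>0$. Combining this with Step 1,
$$P(H^*\text{ is low}\mid r(X)=k)\ge c_0. \tag{10}$$

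**Step 3: there are few nearly disjoint low blockers.** Let $B=\lceil t+\ln(8/c_0)\rceil=O(t)$. Using only $X_0$, choose low blockers $H_1,H_2,\dots$, with repetition allowed, such that
$$O_i=H_i\cap(H_1\cup\dots\cup H_{i-1})\quad\text{satisfies}\quad p|O_i|\le\frac{k}{12B}.$$
Stop when no choice is available or when $B$ blockers have been chosen. Set $Z=X_0\cap\bigcup_iH_i$. By (9), $|Z|\le Bk$.

Condition on an $X_0$ for which $B$ blockers are chosen. If $r(X)\ge k$, every $|X_1\cap H_i|$ exceeds its mean by at least $5\sigma$. So one of the following happens.

- Some $|X_1\cap O_i|$ exceeds its mean by at least $\sigma$. This count has mean at most $\sigma^2/(6B)$, and $\sigma\ge4B$ for large $A_0$. Bernstein's inequality bounds the probability by $e^{-2B}$ for each $i$.
- Every $|X_1\cap(H_i\setminus O_i)|$ exceeds its mean by at least $4\sigma$. These $B$ counts are independent and have variance at most $4\sigma^2$. Chebyshev's inequality bounds the probability by $4^{-B}$.

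It follows that
$$P(B\text{ blockers are chosen and }r(X)=k)\le Be^{-2B}+4^{-B}\le2e^{-B}. \tag{11}$$

**Step 4: the rule captures part of the cover.** There are at most $K^B$ sets of the form $F=H\cap(H_1'\cup\dots\cup H_j')$, where $1\le j<B$ and all the sets on the right are blockers. The set $X_0$ is a Poisson sample with rate at least $p/2$. So every such $F$ with $p|F|>k/(12B)$ has $|X_0\cap F|\ge k/(48B)$, except with total probability
$$K^Be^{-k/(192B)}\le e^{-B}. \tag{12}$$

The exceptional events in (11) and (12) have total probability at most $3e^{-B}\le c_0\delta/2$. By (10), conditionally on $r(X)=k$, with probability at least $c_0/2$ the blocker $H^*$ is low and neither exception occurs. In that case the selection stopped early although $H^*$ was low. Thus $p|H^*\cap\bigcup_iH_i|>k/(12B)$, and so $|C(X)\cap Z|\ge k/(48B)$.

Apply Lemma 2 with $z=Bk$ and $h(s)=c_0k/(96B)$ on our interval of $s$, which has length $1/(2\Lambda)$. Take $Z=\emptyset$ and $h=0$ elsewhere. Then $I=\Omega(k/(t^3\Lambda))$, which gives (6) for large $A_0$. ∎

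### A.3 Proof of Theorem 2(b)

Let $z=2m+2t$. Take $Z=X\cap R$ if this set has at most $z$ users, and $Z=\emptyset$ otherwise. By Markov's inequality applied to $e^{|X|}$,
$$P(|X|>z)\le e^{(e-1)m-z}\le e^{-2t}\le\delta/2.$$
So conditionally on $r(X)=k$, we have $|X|\le z$ with probability at least $1/2$. We may take $h(s)=sk/2$. Then $I=k^2/(16(m+t))$, and (6) holds when $k\ge16\sqrt{t(m+t)}/\alpha$. ∎

## B Proof of Theorem 3

Put $k=\theta-1$ and $\xi=\zeta/3$. Let $\lambda=c\theta$, where $c=64(1+\ln(1/\xi))/\xi$. Choose the size of $\mathcal D'$ so that $m_0=p|\mathcal D'|$ lies in $[\lambda^2/\xi,\ \lambda^2/\xi+1]$, and put $\gamma=\lambda/m_0\le\xi/\lambda$.

There are $K$ categories, with $K$ fixed below. Put each user of $\mathcal D'$ in each category independently with probability $\gamma$, and put $u$ in every category. The fact is that every category is represented. If hypothesis $i$ errs exactly on the users in category $i$, this says that no hypothesis fits. The support is the smallest category count, and adding $u$ raises it by exactly one.

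Let $X$ be the sample from $\mathcal D'$. Call a size $s$ *typical* if $|s-m_0|\le1/\gamma$. By Chebyshev's inequality, $|X|$ is atypical with probability at most $m_0\gamma^2\le\xi$. A typical $s$ satisfies $|\gamma s-\lambda|\le1$.

Write $b_s(j)=P(\mathrm{Bin}(s,\gamma)=j)$, and let $b$ be the minimum of $b_s(k)$ over typical $s$. For typical $s$,
$$\frac{b_{s+1}(k)}{b_s(k)}=\frac{(1-\gamma)(s+1)}{s+1-k}\in[1-\gamma,\,1].$$
Hence $b\le b_s(k)\le(1-\gamma)^{-2/\gamma}\,b\le16b$. Also, for $1\le j\le k$,
$$\frac{b_s(j-1)}{b_s(j)}\le\frac{k}{(s-k)\gamma}\le\frac2c.$$
This gives $\sum_{j<k}b_s(j)\le64b/c$. It also gives $b_s(k)\ge b_s(0)\ge4^{-\lambda-1}$.

Take $K=\lceil\ln(1/\xi)/b\rceil$, so that $\ln K=O_\zeta(\theta)$. For any fixed $X$ of typical size, over the random assignment of categories,
$$P(r(X)>k)\le(1-b)^K\le\xi,\qquad P(r(X)<k)\le64Kb/c\le\xi.$$
By averaging, some assignment has the property that $X$ has typical size and $r(X)=k$ with probability at least $1-\zeta$. Fix this assignment. On that event, the output is 0 on $X$ and 1 on $X+u$. Adding $u$ never lowers the output, so both claimed inequalities follow.

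For the version with bounded width, use the fact that some set of at most $w=\lceil2m_0\rceil+1$ users represents every category. It has the same support as before on sets of size at most $w$, which include $X$ and $X+u$ when $|X|$ is typical. Both $w$ and $p|\mathcal D|$ are $O_\zeta(\theta^2)$. Finally, users who belong to no category can be added without changing anything. ∎

## C Proof of Theorem 4

Put $k=\theta-1$, $m'=m-1$, $\delta_1=\delta/20$ and $t_1=\ln(e/\delta_1)\le4t$. Order the $N=n-1$ users other than $u$ uniformly at random. Let $X_j$ be the set of the first $j$ users, and put $r_j=r(X_j)$. By Lemma 1, it suffices to show that $r_{m'}$ is $(\alpha,\delta)$-flat at $k$.

Let $W=w$ in case (i) and $W=1$ in case (ii), and put
$$\beta=A_2W\theta\ln(em)/m.$$
Here $A_2$ is a large absolute constant, and $A_1$ is chosen large in terms of $A_2$. Call an index $j\in[m'/2,m')$ *bad* if $r_j\le k$ and $P(r_{j+1}>r_j\mid X_j)>\beta$. The next lemma is a sampling argument in the style of Clarkson [20].

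**Lemma 3.** *With probability at least $1-\delta_1$, no index is bad.*

*Proof.* In case (i), fix $j$ and let $\ell=\lfloor j/(2w)\rfloor\ge m/(10w)$. For $C'\subseteq X_{j-\ell}$, define
$$F(C')=\{v\notin X_{j-\ell}:\ \varphi((X_{j-\ell}\setminus C')+v)=1\}.$$
Let $E_j$ be the event that some $C'$ with $|C'|\le k$ satisfies two conditions: $F(C')$ contains at least a $\beta/8$ fraction of the users outside $X_{j-\ell}$, and it contains at most $k$ of the next $\ell$ users. Since $\beta\ell/8\ge2k$, the Chernoff bound and a union bound give
$$P(E_j)\le m^ke^{-\beta\ell/64}.$$

Now condition on a set $X_j$ that makes $j$ bad, and fix a smallest cover $C$ of it. More than $\beta(N-j)$ outside users would raise the support. For each such user $v$, fix a witness in $(X_j\setminus C)+v$.

The order within $X_j$ is still uniform. So each of these witnesses meets the last $\ell$ users of $X_j$ with probability at most $w\ell/j\le1/2$. By Markov's inequality, with probability at least $1/3$, at least a quarter of them avoid those users. In that case $C'=C\cap X_{j-\ell}$ satisfies
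$$|F(C')|\ge\beta(N-j)/4\ge\beta(N-j+\ell)/8.$$
Any of the last $\ell$ users that lies in $F(C')$ must belong to $C$, because $\varphi(X_j\setminus C)=0$. So $E_j$ occurs.

We have shown that $P(j\text{ is bad})\le3P(E_j)$. Summing over $j$ gives at most
$$3m^\theta\exp\big(-A_2\theta\ln(em)/640\big)\le e^{-\theta}\le\delta_1.$$

In case (ii), every blocker with more than $\beta N/2$ users has more than $k$ members in $X_{\lceil m'/2\rceil}$, except with total probability $Ke^{-A_2\theta/64}\le\delta_1$. Outside this event, whenever $j\ge m'/2$ and $r_j\le k$, a blocker $H$ attaining (2) has at most $\beta N/2$ users. The support rises only if the next user lies in $H$. This has probability at most $|H|/(N-j)\le\beta$. ∎

**Comparison with a Poisson sample.** Let $\Delta=2\sqrt{mt_1}$. The hypothesis on $m$ gives $2\Delta\le m'/2$ and $2\Delta\beta\le1/4$. Independently of the order, draw $J$ from the binomial distribution with $N$ trials and mean $m'-\Delta$. Then $X_J$ is a Poisson sample with rate at most $1/2$. By the Chernoff bounds, $m'-2\Delta\le J\le m'$ except with probability $2e^{-t_1}\le\delta_1$.

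Put $U=r_J$ and $U'=r_{m'}$. Condition on $X_J$ and on a value of $J$ in this range. The probability that the support then rises at $i$ or more indices $j\in[J,m')$ that are not bad and have $r_j\le k$ is at most $(2\Delta\beta)^i\le4^{-i}$. Together with Lemma 3, this gives
$$P(U'=k)\le2\delta_1+\sum_{i=0}^k4^{-i}P(U=k-i), \tag{13}$$
$$P(U'\ge k)\ge P(U\ge k)-2\delta_1,\qquad P(U'\le k)\ge\tfrac34P(U\le k)-2\delta_1.$$
Let $a$ and $a'$ be the smaller tails of $U$ and $U'$ at $k$. The last two inequalities give $a\le2a'+4\delta_1$.

For large $A_1$, Section A shows that $U$ is $(\alpha/8,\delta_1)$-flat at every level $j\ge k/2$. In particular, $P(U=j)\le\delta_1+P(U\ge j)/2$ at these levels, so
$$P(U\ge j)+2\delta_1\le2\big(P(U\ge j+1)+2\delta_1\big).$$
Iterate this bound for the upper tail, and use monotonicity for the lower tail. For $i\le k/2$, flatness then yields
$$P(U=k-i)\le\delta_1+\frac{\alpha}{16}\,2^i(a+2\delta_1).$$
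The terms of (13) with $i>k/2$ sum to at most $2^{-k}\le\delta_1$. Therefore
$$P(U'=k)\le3\delta_1+\frac43\delta_1+\frac\alpha8(a+2\delta_1)\le\frac{\alpha a'}{4}+6\delta_1\le\max\Big\{\delta,\frac{\alpha a'}2\Big\}.$$
So $r_{m'}$ is $(\alpha,\delta)$-flat at $k$. ∎

## D Proofs of the Corollaries and Propositions

**Corollary 1.** Take the fact "the set contains an edge", whose support is the covering number. Lemma 2 and (7) require only $\pi>0$, and $a\sqrt{\ln(e/a)}\le1$. Hence $\pi\le\sqrt{8w^3/k}$. ∎

**Corollary 2.** Under Poisson sampling, the tests of different groups are independent. Adding a user changes the law of only one test, and Theorem 1 applies to that test. In a trie, given the earlier rounds, the candidate prefixes of the current level define disjoint groups. Basic composition over the $L$ rounds gives the second claim. ∎

**Proposition 1.** Let $N=\lfloor\theta/(p(1+2\alpha))\rfloor\ge\theta$ and $\lambda=pN$. Then $\lambda\ge\theta/4$ and $2\alpha\lambda\le\theta-\lambda\le2\alpha\theta+1/2$. Compare populations with $N$ and $N-1$ holders. For $\theta\le j\le N$,
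$$\frac{P(\mathrm{Bin}(N-1,p)=j)}{P(\mathrm{Bin}(N,p)=j)}=1-\frac{j-\lambda}{N(1-p)}\le e^{-2\alpha p}.$$
Privacy therefore requires $p\delta\ge(1-e^{-\alpha p})P(\mathrm{Bin}(N,p)\ge\theta)$, and so $\delta\ge\frac\alpha2P(\mathrm{Bin}(N,p)=\theta)$.

The standard Stirling estimate bounds this point probability below by $(8\theta)^{-1/2}e^{-N\,\mathrm{KL}(\theta/N\,\|\,p)}$. Moreover,
$$N\,\mathrm{KL}(\theta/N\,\|\,p)\le\frac{(\theta-\lambda)^2}{\lambda(1-p)}\le64\alpha^2\theta+4.$$
With $x=\alpha^2\theta$, we obtain $\delta\ge\alpha^2e^{-64x-4}/(2\sqrt{8x})\ge\alpha^2e^{-65x-6}$. Rearranging gives the claim. ∎

**Proposition 2.** The first claim holds because $r(X)\le r(\mathcal D)$. For the second, the population contains at least $2\theta/p^w$ disjoint witnesses. They are fully sampled independently, each with probability at least $p^w$, and $r(X)$ is at least the number that are. The Chernoff bound gives $e^{-\theta/4}$. For the third, every blocker has at least $2\theta/p$ users. Apply the Chernoff bound to each blocker, take a union bound, and use (2). ∎
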